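# FEDBUD Revisited: A Short Convergence Proof for Federated Learning with Privacy Protection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incentive mechanisms for private federated learning need a bound on the training loss in terms of data volumes and privacy budgets. Liu and Wang give one for their system FEDBUD, with a proof that estimates the local gradients node by node. We obtain it from a chain of three inequalities, by averaging first and then treating the gradient step and the noise separately. The proof needs no non-iid assumption, removes the non-iid term, improves the contraction factor, and allows learning rates twice as large. Its ingredients are classical. We also resolve a discrepancy between the printed hypotheses of the theorem and those used in its original proof.

## I. INTRODUCTION

In private federated learning, edge nodes perturb their local models before a cloud server averages them. A server that pays for more data or less noise must know what each purchase does to the final loss. The main theorem of Liu and Wang [1, Theorem 5] answers this question for FEDBUD and supplies the cost function of their Stackelberg game.

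Two things lengthen its proof: 1) *Local Gradients*: the averaged gradient is split into its local parts, which are compared with the global gradient through Jensen's inequality, Young's inequality and a non-iid bound. 2) *Mixed Steps*: gradient and noise enter the smoothness inequality together, so their sum has to be squared and expanded.

The first can be avoided because averaging after one local step is exactly a centralized gradient step, as McMahan et al. observed [2]. Kang et al. [3] use the same identity in private distributed learning. The decrease of the loss in such a step is given by Polyak's argument [4], [5].

The second is also present in the analyses of private gradient descent by Wang et al. [6], Kang et al. [3] and Hong et al. [7]. The last of these allows time-varying noise and is the closest earlier argument known to us. We instead insert the noiseless iterate between consecutive models. This device comes from the study of Langevin algorithms; see Durmus et al. [8, Lemma 3].

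This note makes three contributions:

- We prove the FEDBUD bound, in a stronger form, without estimating a local gradient or expanding the square of a noisy step. No cited result is used in the proof.
- We show that the proof covers the hypotheses of [1] both in their customary meaning and as literally printed.
- We give examples showing why the conventions we adopt are needed.

## II. PROBLEM FORMULATION AND ANALYSIS

### A. Federated Learning with Privacy Protection

The model is that of [1], with $N$ edge nodes and $T$ rounds. In round $t$, node $k$ has a prescribed data volume $B_k^t>0$, a prescribed privacy budget $\varepsilon_k^t>0$, and a differentiable loss $F_k^t=F_k(\,\cdot\,;\mathcal B_k^t)$ on $\mathbb R^d$. Put $B^t=\sum_k B_k^t$ and $p_k^t=B_k^t/B^t$. With learning rate $\eta>0$, the local update and the aggregation are

$$\mathbf w_k^{t+1}=\mathbf w^t-\eta\nabla F_k^t(\mathbf w^t)+\mathbf n_k^t, \tag{1}$$

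$$\mathbf w^{t+1}=\sum_{k=1}^N p_k^t\,\mathbf w_k^{t+1}. \tag{2}$$

As in [1, Equs. (4) and (23)], the global loss satisfies, in every round,

$$F=\sum_{k=1}^N p_k^tF_k^t. \tag{3}$$

Let $\mathbf w^*$ minimize $F$, and write $G=F-F(\mathbf w^*)\ge0$. We take $E[G(\mathbf w^0)]$ to be finite, since otherwise the bound of [1] is trivial.

### B. Convergence Analysis

The first two assumptions are the inequalities on which the original proof runs [1, Equs. (22) and (28)]. Section III derives them from the hypotheses on the local losses. Throughout, $0<\mu\le\rho$, where $\mu\le\rho$ is automatic unless $F$ is constant (Section III-B).

**Assumption 1.** For all $\mathbf x,\mathbf h$, $\;F(\mathbf x+\mathbf h)\le F(\mathbf x)+\langle\nabla F(\mathbf x),\mathbf h\rangle+\frac\rho2\|\mathbf h\|^2$.

**Assumption 2.** For all $\mathbf x$, $\;2\mu G(\mathbf x)\le\|\nabla F(\mathbf x)\|^2$.

**Assumption 3.** The noises $\mathbf n_k^t\sim\mathcal N(0,(\sigma_k^t)^2I_d)$, with $\sigma_k^t=\eta C/(B_k^t\varepsilon_k^t)$, are independent of one another and of $\mathbf w^0$.

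The independence is implicit in [1], where Equs. (23), (24) and (26) rely on it.

**Theorem 4.** *Let Assumptions 1–3 hold and let $\eta\le2/\rho$. Put*

$$q=1-\mu\eta(2-\rho\eta),\qquad v_t=\frac{\rho d}{2}\sum_{k=1}^N\frac{\eta^2C^2}{(B^t)^2(\varepsilon_k^t)^2}.$$

*Then*

$$E[G(\mathbf w^T)]\le q^TE[G(\mathbf w^0)]+\sum_{t=0}^{T-1}q^{T-1-t}v_t. \tag{4}$$

*In particular, for any numbers $\lambda_k^t\ge0$,*

$$E[G(\mathbf w^T)]\le\kappa_1^TE[G(\mathbf w^0)]+\sum_{t=0}^{T-1}\kappa_1^{T-1-t}\left(\kappa_2\sum_{k=1}^N\frac{B_k^t}{B^t}\lambda_k^t+\kappa_3\sum_{k=1}^N\frac{\eta^2C^2}{(B^t)^2(\varepsilon_k^t)^2}\right), \tag{5}$$

*where $\kappa_1=1+2\mu\rho\eta^2-2\mu\eta$, $\kappa_2=\rho\eta^2$ and $\kappa_3=\rho d/2$.*

Appendix I contains the whole proof. Equ. (5) is the conclusion of [1, Theorem 5], which is stated there for $\eta\le1/\rho$ and under the further hypothesis $\|\nabla F_k^t-\nabla F\|\le\lambda_k^t$. Equ. (4) is an equality when $F(\mathbf w)=\frac\rho2\|\mathbf w\|^2$ and $\mu=\rho$.

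The server's cost in [1, Equ. (6)] omits the non-iid term, although that term depends on the data volumes. Taking $\lambda_k^t=0$ in (5) justifies the omission.

## III. SCOPE OF THE ASSUMPTIONS

### A. Hypotheses on the Local Losses

The local losses in [1] are called $\rho$-Lipschitz and $\mu$-strongly convex, and these terms are spelled out as

$$F_k^t(\mathbf x)-F_k^t(\mathbf y)\le\rho\|\mathbf x-\mathbf y\|, \tag{6}$$

$$F_k^t(\mathbf x)-F_k^t(\mathbf w^*)\le\frac1{2\mu}\|\nabla F_k^t(\mathbf x)\|^2 \tag{7}$$

for all $\mathbf x,\mathbf y$. The proof in [1], however, uses $\rho$ as a Lipschitz constant of the *gradient*. Theorem 4 covers both readings.

**Proposition 5.** *Assumptions 1 and 2 hold in each of the following cases.*

*(a) Every $F_k^t$ is $\mu$-strongly convex and has a $\rho$-Lipschitz gradient.*

*(b) Every $F_k^t$ satisfies (6) and (7). In this case $F$ is constant.*

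See Appendix II for the proof. Since (b) is degenerate, we take (a) to be the intended reading. Part (b) is a variant of the known conflict between bounded gradients and strong convexity [9].

One might also read the first hypothesis as in (a), but keep only (7) in place of strong convexity. The statement is then false.

**Proposition 6.** *There are local losses with $\rho$-Lipschitz gradients that satisfy (7) and $\|\nabla F_k^t-\nabla F\|\le\lambda_k^t$, and an initial model, for which (5) fails for all small $\eta$.*

The example is in Appendix III. It reflects the known fact that inequalities of Polyak–Łojasiewicz type need not survive summation [10, Appendix F.1].

### B. The Condition $\mu\le\rho$

Assumption 1 with $\mathbf h=-\nabla F(\mathbf x)/\rho$, followed by Assumption 2, gives $0\le(1-\mu/\rho)G(\mathbf x)$. Hence $\mu\le\rho$ for every nonconstant $F$.

For constant $F$, some restriction is necessary. Take zero losses, $\lambda_k^t=0$, $\rho=1$, $\mu=6$, $\eta=1/2$, $T=2$ and $v_0=v_1>0$. Then $\kappa_1=-2$, and (5) would read $0\le-v_0$.

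## IV. COMPARISON WITH EARLIER PROOFS

**The Original Proof:** The argument in [1] bounds an inner product and a squared step separately. It expands the latter into a gradient part, a noise part and a cross term, and applies three further inequalities to the gradient part. By (3), that part already equals $\frac{\rho\eta^2}{2}E\|\nabla F(\mathbf w^t)\|^2$. The three inequalities only double it and add the non-iid term, which accounts for the whole difference between (4) and (5).

Our route also bypasses two slips. In [1, Equ. (25)], a squared norm is bounded by $\lambda_k^t$ where the hypothesis gives $(\lambda_k^t)^2$. In [1, Equ. (26)], the weights $p_k^t$ from Jensen's inequality are replaced by their squares.

**Centralized Proofs:** Once (3) has been used, the recursion behind (4) can also be obtained from the calculation of Hong et al. [7, Section 4.1], so we do not claim it as new. Their calculation expands the square of the noisy step and carries the resulting cross term until expectations are taken. Ours needs no such expansion, because the randomness is gone after the first inequality. This saving is modest. The larger simplification is over [1], which contains the only earlier proof of the federated statement (5) that we know.

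## V. CONCLUSION

A FEDBUD round is an exact gradient step followed by centered noise. The step multiplies the optimality gap by at most $q$, and the noise adds at most $v_t$ in expectation. These two facts give the bound of Liu and Wang, however different the local data sets are.

## APPENDIX I: PROOF OF THEOREM 4

*Proof.* By (1)–(3), $\mathbf w^{t+1}=\mathbf y+\mathbf n$, where $\mathbf y=\mathbf w^t-\eta\nabla F(\mathbf w^t)$ and $\mathbf n=\sum_kp_k^t\mathbf n_k^t$. By Assumption 3, $\mathbf n$ is centered and independent of $\mathbf w^t$, and $\frac\rho2E\|\mathbf n\|^2=\frac{\rho d}2\sum_k(p_k^t\sigma_k^t)^2=v_t$. Therefore

$$
\begin{aligned}
E[G(\mathbf w^{t+1})\mid\mathbf w^t]
&\le G(\mathbf y)+v_t
&&\text{(Assumption 1 at }\mathbf y,\ E[\mathbf n]=0)\\
&\le G(\mathbf w^t)-\tfrac\eta2(2-\rho\eta)\|\nabla F(\mathbf w^t)\|^2+v_t
&&\text{(Assumption 1 at }\mathbf w^t)\\
&\le q\,G(\mathbf w^t)+v_t
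&&\text{(Assumption 2, }\rho\eta\le2).
\end{aligned}
$$

Since $\mu\le\rho$, we have $q\ge(1-\rho\eta)^2\ge0$. Taking expectations and iterating thus gives (4). Equ. (5) follows because $\kappa_1=q+\mu\rho\eta^2\ge q$ and $\lambda_k^t\ge0$. ∎

## APPENDIX II: PROOF OF PROPOSITION 5

*Proof.* (a) Both properties pass to the average $F$. Assumption 1 follows from

$$F(\mathbf x+\mathbf h)-F(\mathbf x)-\langle\nabla F(\mathbf x),\mathbf h\rangle=\int_0^1\langle\nabla F(\mathbf x+s\mathbf h)-\nabla F(\mathbf x),\mathbf h\rangle\,ds\le\frac\rho2\|\mathbf h\|^2.$$

With $r=\|\mathbf x-\mathbf w^*\|$, strong convexity gives

$$G(\mathbf x)\le r\|\nabla F(\mathbf x)\|-\frac\mu2r^2\le\frac1{2\mu}\|\nabla F(\mathbf x)\|^2,$$

which is Assumption 2.

(b) We use Ekeland's penalization idea [11]. Let $g=F_k^t-F_k^t(\mathbf w^*)$. By (6), $\|\nabla g\|\le\rho$, so $g\le\rho^2/(2\mu)$ by (7).

Fix $\mathbf x$ and $\delta>0$. The continuous function $g-\delta\|\cdot-\mathbf x\|$ tends to $-\infty$ at infinity, so it has a maximizer $\mathbf z$. Then $g(\mathbf x)\le g(\mathbf z)$. By the triangle inequality, $g(\mathbf u)-g(\mathbf z)\le\delta\|\mathbf u-\mathbf z\|$ for all $\mathbf u$, so $\|\nabla g(\mathbf z)\|\le\delta$. Now (7) at $\mathbf z$ yields $g(\mathbf x)\le\delta^2/(2\mu)$.

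Letting $\delta\to0$ gives $g\le0$, and averaging over $k$ gives $G\le0$. Hence $G\equiv0$, and Assumptions 1 and 2 hold trivially. ∎

## APPENDIX III: PROOF OF PROPOSITION 6

*Proof.* We adapt the function $w^2+3\sin^2w$ from [5]. Take $d=T=1$ and two nodes with equal volumes and losses

$$F_\pm(w)=w^2+6\sin^2w\pm10w.$$

Then $F(w)=w^2+6\sin^2w$ and $w^*=0$. We may take $\rho=14$ and $\lambda_k^0=10$.

Put $z=w\pm5$. From $F_\pm'(w)=2z+6\sin2w$ we get $z^2\le\frac12F_\pm'(w)^2+18$. Thus

$$F_\pm(w)-F_\pm(0)\le z^2-19\le\tfrac12F_\pm'(w)^2,$$

which is (7) with $\mu=1$.

Since $F'(3\pi/4)<0<F'(\pi)$, there is a point $w^0\in(3\pi/4,\pi)$ with $F'(w^0)=0$ and $G(w^0)>0$. Starting there, $w^1=w^0+n$ with $E[n^2]=O(\eta^2)$. As $|F''|\le14$,

$$E[G(w^1)]\ge G(w^0)-7E[n^2]=G(w^0)-O(\eta^2).$$

The right side of (5) equals $(1-2\eta)G(w^0)+O(\eta^2)$, which is smaller for all sufficiently small $\eta>0$. ∎
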